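\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Positive subsequences of the Hilbert sequence and unit fraction moment completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exponential rates at which a subsequence $\{1/n_k\}$ of $1,\frac12,\frac13,\ldots$ can decay if it is again a Hamburger moment sequence. The main result is that the possible values of $\lim n_k^{1/k}$ are exactly the numbers $2\cos(\pi/m)$, $m\geq3$, and the numbers in $[2,\infty)$. Below $2$ the denominators must satisfy a linear recurrence, while every value in $[2,\infty)$ is attained by continuum many subsequences. For Stieltjes moment sequences the values are $4\cos^2(\pi/m)$ and $[4,\infty)$. The recurrence theorem allows a set of missing entries of density zero, and all but finitely many of the missing entries are then forced to be unit fractions.
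\end{abstract}

\end{frontmatter}

\section{Introduction}

A real sequence $\{s_k\}_{k\in\N_0}$ is called a \emph{Hamburger moment sequence} if there is a positive Borel measure $\mu$ on $\R$ with
\begin{equation*}
s_k=\int x^k\dd\mu(x)\quad\text{for all }k\in\N_0 .
\end{equation*}
By Hamburger's theorem (\cite{Akhiezer}, Theorem 2.1.1) this happens exactly when all Hankel matrices $[s_{i+j}]_{i,j=0}^n$ are positive semidefinite. As in \cite{CJ}, we call such sequences \emph{positive}. A basic example is the \emph{Hilbert sequence} $1/(k+1)=\int_0^1x^k\dd x$.

\begin{defn}
A \emph{Hilbert subsequence} is a sequence $\{1/n_k\}_{k\in\N_0}$, where $n_0<n_1<\cdots$ are positive integers.
\end{defn}

A positive Hilbert subsequence is bounded, so its measure $\mu$ is unique and is supported in $[-1,1]$. Let $b>0$ be the maximum of $|x|$ on the support. Then $s_{2k}^{1/2k}\to b$, and by monotonicity $s_k^{1/k}\to b$. Thus the \emph{rate}
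\begin{equation*}
\rho:=\lim_{k\to\infty}n_k^{1/k}=1/b
\end{equation*}
exists and lies in $[1,\infty)$.

\begin{defn}
For $\rho\geq1$ and $0\leq\tau\leq1$, let $\cS(\rho,\tau)$ be the set of positive Hilbert subsequences of rate $\rho$ whose measure is supported in $[-\tau/\rho,1/\rho]$.
\end{defn}

The choice $\tau=1$ imposes no restriction, and $\tau=0$ selects the Stieltjes moment sequences.

\begin{ex}
Choi and Jafari (\cite{CJ}, Theorem 2.4) observed that positivity passes to subsequences along arithmetic progressions with even offset. They also pointed out that the Hilbert sequence has other positive subsequences, such as $\{1/(k+1)^2\}$. All these Hilbert subsequences have rate $1$.
\end{ex}

\begin{ex}
Berg \cite{Berg} showed that the reciprocals of the Fibonacci numbers,
\begin{equation*}
1,~\frac12,~\frac13,~\frac15,~\frac18,~\frac1{13},~\ldots,
\end{equation*}
form a positive sequence. Its rate is $(1+\sqrt5)/2$.
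\end{ex}

\begin{ex}
For $n_k=(2k+1)\binom{2k}{k}$ we have $1/n_k=\int_0^1(x(1-x))^k\dd x$, so $\{1/n_k\}\in\cS(4,0)$. In contrast with the previous examples, $n_k$ satisfies no linear recurrence with constant coefficients, since $\sum n_kz^k=(1-4z)^{-3/2}$.
\end{ex}

In this paper we ask which numbers occur as rates. The answer (Theorem \ref{thm:rates}) is the set
\begin{equation*}
\Big\{2\cos\frac{\pi}{m}:m\geq3\Big\}\cup[2,\infty)
=\Big\{1,~\sqrt2,~\frac{1+\sqrt5}{2},~\sqrt3,~\ldots\Big\}\cup[2,\infty).
\end{equation*}
For instance, there is no way to choose integers $n_k$ growing like $(3/2)^k$ so that $\{1/n_k\}$ is positive. More generally, we determine all pairs for which $\cS(\rho,\tau)$ is nonempty. The behavior changes exactly at $(1+\tau)\rho=4$.

Our method also applies to \emph{partial sequences}, in which only the terms with index in a \emph{pattern} $P\subset\N_0$ are given. A \emph{positive completion} is a positive sequence having the given terms on $P$.

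Section 2 collects classical tools and discusses earlier work, and Section 3 provides two tools for missing entries. In Section 4 we prove the central result: when $(1+\tau)\rho<4$, the denominators satisfy a linear recurrence. It is enough that the terms be unit fractions on a pattern of density one. In Section 5 we characterize the recurrences that occur for $\rho>1$, and we list all positive Hilbert subsequences whose denominators grow less than quadratically. Finally, in Section 6 we construct continuum many members of $\cS(\rho,\tau)$ whenever $(1+\tau)\rho\geq4$, and we deduce the list of rates.

\section{Preliminaries}

A set $P\subset\N_0$ has \emph{density one} if it omits only $o(M)$ of the integers $0,\ldots,M$. Finite intersections of translates of such sets have density one. Such a set contains arbitrarily long runs of consecutive integers, and it meets every infinite arithmetic progression in a set of positive density.

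A sequence $\{u_k\}$ \emph{satisfies the recurrence} $\chi=\sum\chi_ix^i$, where $\chi$ is a monic polynomial, if $\sum\chi_iu_{k+i}=0$ for all $k$. The $\chi$ of least degree is its \emph{minimal polynomial}. An \emph{exponential polynomial} $\sum_\theta p_\theta(k)\theta^k$, with distinct nonzero $\theta$ and nonzero polynomials $p_\theta$, has minimal polynomial $\prod(x-\theta)^{1+\deg p_\theta}$, whose degree is called its \emph{order}. An exponential polynomial of order $R\geq1$ cannot vanish at $R$ consecutive integers.

Throughout, $K=[-\tau,1]$. This interval is closed under multiplication. Hence a termwise product of moment sequences of finite real measures on $K$ is again such a sequence: one takes the image of the product measure under multiplication. The same holds for positive measures. For an interval $I$, we write $I_\delta$ for its closed $\delta$-neighborhood in $\C$.

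\begin{thm}[P\'olya \cite{Polya}, Fatou \cite{Fatou}]\label{thm:polya}
Let $u_k\in\Z$, and suppose that $f(z)=\sum_{k\geq0}u_kz^{-k-1}$ converges for large $|z|$ and extends holomorphically to the complement of a compact real interval of length less than $4$. Then $f$ is rational, and its monic denominator in lowest terms belongs to $\Z[z]$.
\end{thm}

\begin{thm}[Kronecker \cite{Kronecker}]\label{thm:kronecker}
If all conjugates of an algebraic integer lie in $[-2,2]$, then for some $n\in\N$ they are the numbers $2\cos(2\pi j/n)$ with $\gcd(j,n)=1$.
\end{thm}

\begin{lem}[Siegel; see \cite{BG}, Lemma 2.9.1]\label{lem:siegel}
Let $n>m\geq1$ and $B\geq1$. A system of at most $m$ homogeneous linear equations in $n$ unknowns, with integer coefficients of modulus at most $B$, has a nonzero integer solution with entries of modulus at most $(nB)^{m/(n-m)}$.
\end{lem}

\begin{lem}\label{lem:blaschke}
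Let $F$ be holomorphic and $O(|w+1|^d)$ in $\re w>0$, and let $\re w_0\geq0$. If $F(w_0+k)=0$ for all $k$ in a set $A\subset\N$ with $\sum_{k\in A}1/k=\infty$, then $F\equiv0$.
\begin{proof}
The function $F(w)/(w+1)^d$ is bounded, and its zeros $w_j$ violate the Blaschke condition $\sum\re w_j/(1+|w_j|^2)<\infty$.
\end{proof}
\end{lem}

The next two lemmas are classical as well. We include proofs of the exact forms that we use.

\begin{lem}[Le Roy and Lindel\"of; see \cite{Lindelof}]\label{lem:lindelof}
Let $k_0\in\N$ and $\sigma=k_0-\frac12$. Let $\psi$ be holomorphic on $\re w\geq\sigma$. Suppose that $\psi(w)=O(e^{\varepsilon|w|})$ in the sector $|\arg(w-\sigma)|\leq\beta$ for all $\varepsilon>0$ and $0<\beta<\pi/2$. Then $\sum_{k\geq k_0}\psi(k)z^k$ extends holomorphically to $\C\setminus[1,\infty)$.
\begin{proof}
The series converges for $|z|<1$. Let $\Gamma_\beta$ be the positively oriented boundary of the sector. The integral
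\begin{equation*}
\frac1{2\mathrm{i}}\int_{\Gamma_\beta}\psi(w)\frac{(-z)^w}{\sin\pi w}\dd w
\end{equation*}
converges locally uniformly on the domain of all $z\notin[0,\infty)$ with $\log|z|<(\pi-|\arg(-z)|)\tan\beta$. For $-1<z<0$, close the contour by vertical segments through large half-integers. The residue theorem shows that the integral equals the series. As $\beta\to\pi/2$, the domains increase to $\C\setminus[0,\infty)$.
\end{proof}
\end{lem}

If $I$ is a compact interval with midpoint $a$ and length $4c$, its monic Chebyshev polynomials are
\begin{equation*}
T_m(z)=c^m(\zeta^m+\zeta^{-m}),\qquad z=a+c(\zeta+\zeta^{-1}),\quad m\geq1 .
\end{equation*}
Thus $|T_m|\leq2c^m$ on $I$. For each $c_1>c$ we also have $|T_m|\leq2c_1^m$ on a complex neighborhood of $I$ that does not depend on $m$.

\begin{lem}[Kakeya and Fekete; cf.\ \cite{Fekete}]\label{lem:fekete}
If $I$ is a compact interval of length less than $4$, then some monic $q\in\Z[x]$ satisfies $\max_I|q|<1$.
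\begin{proof}
Fix $m_0\geq1$ with $\sum_{m\geq m_0}2c^m<1/3$. For $M>m_0$ choose $\lambda_{M-1},\ldots,\lambda_{m_0}\in[0,1)$, in this order, so that
\begin{equation*}
T_M+\sum_{m_0\leq m<M}\lambda_mT_m=q_M+r_M,
\end{equation*}
where $q_M\in\Z[x]$ is monic of degree $M$, and $r_M$ has degree less than $m_0$ and coefficients in $[0,1)$. By compactness there are $M>M'$ with $|r_M-r_{M'}|<1/3$ on $I$. Take $q=q_M-q_{M'}$.
\end{proof}
\end{lem}

In 1979, Barnsley, Bessis and Moussa studied measures whose moments are \emph{integers} \cite{BBM} (see also \cite{Moussa}). In that problem Theorem \ref{thm:polya} applies directly to the Cauchy transform of the measure, and the numbers $4\cos^2(\pi/m)$ appear. Berg's example \cite{Berg} has moments that are \emph{reciprocals} of integers, and our construction in Section 5 extends his geometric series argument. Aryal, Choi and Jafari \cite{ACJ} mentioned the general problem of identifying the positive subsequences of a positive sequence. They determined the index sequences that work for every positive sequence, and noted that $\{1/(k+1)!\}$ is not positive. In 2019, Reza and Zhang \cite{RZ} studied the polynomials $p$ for which $\{1/p(k)\}$ is a Hausdorff moment sequence. We know of no earlier restriction on the rate of a positive Hilbert subsequence.

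Theorems of P\'olya, Pisot and others show that integer-valued \emph{holomorphic} functions of small growth are exponential polynomials; see the survey \cite{Waldschmidt}, and \cite{Langley} for half-planes. They do not apply here. For a measure on $[0,1]$ the denominators are interpolated by the reciprocal of $\int x^w\dd\mu(x)$, and such an integral can have zeros in every right half-plane, as $\prod_{j\geq1}\frac13(1+2e^{-w/2^j})$ does. The main point of Section 4 is that integrality removes these zeros.

\section{Integer sequences with missing entries}

We first show that omitting a set of exponents of density zero does not change the exponential size of the Chebyshev polynomials.

\begin{lem}\label{lem:sparse}
Let $c_2>(1+\tau)/4$. There is $\delta\in(0,1)$ with the following property. If $Q$ has density one, then for all large $M$ there is a monic real polynomial $R_M$ of degree $M$, whose lower terms all have exponents in $Q$, such that $|R_M|\leq c_2^M$ on $K_\delta$.
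\begin{proof}
Fix $c_1$ with $(1+\tau)/4<c_1<c_2$. Choose $\delta\in(0,1)$ so that the Chebyshev polynomials of $K$ satisfy $|T_M|\leq2c_1^M$ on $K_{2\delta}$. Put
\begin{equation*}
R_M=\prod_{0\leq k<M,\ k\notin Q}\frac{z\frac{\mathrm{d}}{\mathrm{d}z}-k}{M-k}\;T_M .
\end{equation*}
This polynomial is monic and has the required exponents. Let $r=o(M)$ be the number of factors; we may assume $r\geq1$. Apply the factors one at a time, shrinking the neighborhood by $\delta/r$ at each step. By Cauchy's estimate each numerator multiplies the bound by at most $3r/\delta+M\leq4M/\delta$. The product of the denominators is at least $r!$. Hence on $K_\delta$
\begin{equation*}
|R_M|\leq2c_1^M\Big(\frac{4eM}{\delta r}\Big)^r=c_1^Me^{o(M)} .\qedhere
\end{equation*}
\end{proof}
\end{lem}

The next proof uses two devices from work on the P\'olya--Carlson dichotomy. Multiplication by an integer-valued polynomial that vanishes at the exceptional indices is due to Bell, Nguyen and Zannier \cite{BNZ}. The comparison of consecutive truncations is due to Bell, Gunn, Nguyen and Saunders \cite{BGNS}.

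\begin{prop}\label{prop:missing}
Let $I$ be a compact interval of length less than $4$. Let $u_k\in\R$, and suppose that $f(z)=\sum_{k\geq0}u_kz^{-k-1}$ converges for large $|z|$ and extends holomorphically to $\C\setminus I$. Suppose that $u_k\in\Z$ on a set $P$ of density one. Then there are a nonzero $W\in\Z[x]$ and an integer sequence $\{U_k\}$, satisfying a recurrence in $\Z[x]$, such that
\begin{enumerate}
\item[i)] $W(k)u_k=U_k$ on a set of density one;
\item[ii)] $W(k)$ divides $U_k$ for all large $k$.
\end{enumerate}
\begin{proof}
Let $q$ be as in Lemma \ref{lem:fekete} and put $d=\deg q$. Choose $\delta>0$ and $\eta<1$ with $|q|\leq\eta$ on $I_{2\delta}$. The functional $\cL(p)=\frac1{2\pi\mathrm{i}}\int_{\partial I_\delta}p(z)f(z)\dd z$ satisfies $\cL(x^k)=u_k$.

For large $M$ let $E_M=\{0,\ldots,M\}\setminus P$ and $L=2|E_M|+2=o(M)$. By Lemma \ref{lem:siegel} there is a nonzero polynomial $W_M(k)=\sum_{j<L}a_j\binom kj$ that vanishes on $E_M$, with $a_j\in\Z$ and $|a_j|\leq L\binom ML=e^{o(M)}$. Put
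\begin{equation*}
\cL_M(p)=\sum_{j<L}a_j\,\cL\big(x^jp^{(j)}/j!\big).
\end{equation*}
Then $\cL_M(x^k)=W_M(k)u_k$ is an integer for $0\leq k\leq M$. By Cauchy's estimate, $|\cL_M(p)|\leq e^{o(M)}\max_{I_{2\delta}}|p|$ uniformly in $p$.

For $0\leq i<d$ and $i+dj\leq M$, the number $\cL_M(x^iq^j)$ is therefore an integer of modulus at most $e^{o(M)}\eta^j$. So it vanishes for $j\geq J$, where $J=J(M)$ is a positive integer with $J=o(M)$. These polynomials $x^iq^j$, $j\geq J$, span the multiples of $q^J$ of degree at most $M$. Thus the finite sequence $\{W_M(k)u_k\}_{k=0}^M$ satisfies the recurrence $q^J$, and
\begin{equation}\label{eq:local}
W_M(k)u_k=\sum_\theta A_{M,\theta}(k)\theta^k\quad\text{for }dJ\leq k\leq M .
\end{equation}
Here $\theta$ runs over the nonzero roots of $q$, and $\deg A_{M,\theta}<dJ$.

By \eqref{eq:local}, the exponential polynomial
\begin{equation*}
\sum_\theta\big(W_{M+1}A_{M,\theta}-W_MA_{M+1,\theta}\big)(k)\,\theta^k
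\end{equation*}
vanishes at $M-o(M)$ consecutive integers. Its order is $o(M)$, so its coefficients are zero for large $M$. Hence the rational functions $A_{M,\theta}/W_M$ are independent of $M$ for $M\geq M_0$, say.

Let $W=W_{M_0}$, and let $\{U_k\}$ be the continuation of the integer sequence $\{W(k)u_k\}_{k=0}^{M_0}$ by the recurrence $q^{J(M_0)}$. After multiplying $W$ and $U_k$ by a positive integer, we have $W\in\Z[x]$. By \eqref{eq:local}, $W(k)u_k=U_k$ whenever $\max(M_0,dJ(M))\leq k\leq M$ and $W_M(k)\neq0$. This excludes only $o(M)$ indices $k\leq M$, which proves i).

For ii), let $R=dJ(M_0)$, let $k$ be large, and put $m=|W(k)|$. The companion matrix $C$ of the recurrence acts on the group $G=(\Z/m\Z)^R$. The chain $G\supset CG\supset C^2G\supset\cdots$ stabilizes after at most $R\log_2m$ steps, and $C$ permutes the stable subgroup. Since $R\log_2m\leq k$, the sequence $\{U_j\}_{j\geq k}$ is periodic modulo $m$, with period $T$, say. The progression $k+mT\N$ contains some $k'\in P$ at which i) holds. As $W(k')\equiv W(k)\equiv0\pmod m$, we get
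\begin{equation*}
U_k\equiv U_{k'}=W(k')u_{k'}\equiv0\pmod m .\qedhere
\end{equation*}
\end{proof}
\end{prop}

\section{Unit fraction moment completions}

Up to and including Theorem \ref{thm:rigid} we make the following assumption. Note that the measure need not be positive.

\begin{enumerate}
\item[(H)] $\rho\geq1$, $0\leq\tau\leq1$ and $(1+\tau)\rho<4$. The numbers $s_k$ are the moments of a finite real measure on $[-\tau/\rho,1/\rho]$. On a pattern $P$ of density one, $s_k=1/n_k$ with nonzero integers $n_k$, and $\limsup_{k\in P}|n_k|^{1/k}\leq\rho$.
\end{enumerate}

Rescaling gives a finite real measure $\nu$ on $K$ with $t_k:=\rho^ks_k=\int x^k\dd\nu$, and
\begin{equation}\label{eq:lower}
1/|t_k|\leq e^{o(k)}\quad\text{for }k\in P .
\end{equation}
For $\kappa\in\{0,1\}$ define
\begin{equation*}
\Phi_\kappa(w)=\int_{K\setminus\{0\}}(\sgn x)^\kappa|x|^w\dd\nu(x),\qquad\re w>0 .
\end{equation*}
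These functions are bounded and holomorphic, and $\Phi_\kappa(k)=t_k$ for $k\geq1$ with $k\equiv\kappa\pmod2$. Neither is identically zero, because $P$ contains positive integers of both parities.

We begin by finding a recurrence with polynomial coefficients. The scheme, Siegel's lemma followed by extrapolation, is standard in transcendence theory, and Perelli and Zannier \cite{PZ} used it to produce recurrences of this kind.

\begin{lem}\label{lem:holonomic}
There are polynomials $q_0,\ldots,q_{D-1}$, not all zero, such that
\begin{equation}\label{eq:relation}
\sum_{i=0}^{D-1}\frac{q_i(k)}{s_{k+2i}}=0
\end{equation}
for all $k$ in a set of density one.
\begin{proof}
Choose $c_2>(1+\tau)/4$ with $\rho c_2<1$, and let $\delta$ be given by Lemma \ref{lem:sparse}. Choose $h\in\N$ such that
\begin{equation*}
\vartheta:=\rho c_2(18/\delta)^{1/h}<1 .
\end{equation*}
Put $D=h(h+1)$ and $Q=\{k\in\N_0:k+2i\in P\text{ for }0\leq i<D\}$. Then $Q$ has density one.

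Let $L$ be a large integer and $N=hL$. For $k\in Q$ consider
\begin{equation*}
G_k=\sum_{i<D}\sum_{j<L}a_{ij}\binom kjn_{k+2i}.
\end{equation*}
The conditions $G_k=0$ for $k\in Q$, $k<N$, are at most $N$ equations in the $(h+1)N$ unknowns $a_{ij}$. Since $\rho<4$, their coefficients have modulus at most $8^N$ for large $L$. Lemma \ref{lem:siegel} gives a nonzero integer solution with
\begin{equation*}
|a_{ij}|\leq\big((h+1)N8^N\big)^{1/h}\leq9^L .
\end{equation*}
We claim that $G_k=0$ for all $k\in Q$ if $L$ is large enough.

Let $\nu_i$ be a finite real measure on $K$ whose $k$th moment is $\prod_{l<D,\,l\neq i}t_{k+2l}$. It does not depend on $L$. Define a functional on polynomials by
\begin{equation*}
\Lambda(p)=\sum_{i<D}\sum_{j<L}a_{ij}\rho^{2i}\int\frac{x^jp^{(j)}(x)}{j!}\dd\nu_i(x).
\end{equation*}
Since $n_{k+2i}=\rho^{k+2i}/t_{k+2i}$, we have
\begin{equation}\label{eq:G}
G_k=\frac{\rho^k\Lambda(x^k)}{\prod_{l<D}t_{k+2l}}\quad\text{for }k\in Q .
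\end{equation}
Suppose that $M\in Q$, $M\geq N$, and $G_k=0$ for all $k\in Q$ with $k<M$. By \eqref{eq:G}, $\Lambda$ annihilates the lower terms of the polynomial $R_M$ of Lemma \ref{lem:sparse}. With $C=\sum_i\rho^{2i}\|\nu_i\|$, Cauchy's estimate and $L\leq M/h$ give
\begin{equation*}
|\Lambda(x^M)|=|\Lambda(R_M)|\leq CL\,9^L\delta^{-L}c_2^M\leq C(18/\delta)^{M/h}c_2^M .
\end{equation*}
By \eqref{eq:lower} and \eqref{eq:G}, $|G_M|\leq C\vartheta^Me^{o(M)}$. Neither this bound nor the threshold in Lemma \ref{lem:sparse} depends on $L$. So if $L$ is large enough, the integer $G_M$ has modulus less than $1$ and is zero. The claim follows by induction. Take $q_i(w)=\sum_ja_{ij}\binom wj$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:interpolate}
Let $q_0,\ldots,q_{D-1}$ be any polynomials for which \eqref{eq:relation} holds on a set of density one. Then for $\kappa=0,1$,
\begin{equation}\label{eq:difference}
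\sum_{i=0}^{D-1}\frac{\rho^{2i}q_i(w)}{\Phi_\kappa(w+2i)}=0
\end{equation}
as an identity of meromorphic functions in $\re w>0$.
\begin{proof}
Multiply the left side by $\prod_i\Phi_\kappa(w+2i)$. The product is holomorphic and of polynomial growth. It vanishes at all positive integers of parity $\kappa$ outside a set of density zero. Apply Lemma \ref{lem:blaschke}.
\end{proof}
\end{lem}

\begin{lem}\label{lem:zerofree}
There is $x_0>0$ such that $\Phi_0$ and $\Phi_1$ have no zeros in $\re w>x_0$.
\begin{proof}
Take the polynomials of Lemma \ref{lem:holonomic}, and let $i_0$ be the least index with $q_{i_0}\neq0$. Choose $x_0>2i_0$ such that $q_{i_0}(w-2i_0)\neq0$ for $\re w>x_0$.

Suppose that $\Phi_\kappa(w_0)=0$ and $\re w_0>x_0$. Then the term $i=i_0$ in \eqref{eq:difference} has a pole at $w_0-2i_0$, so another term has a pole there too. This means that $\Phi_\kappa(w_0+2l)=0$ for some $1\leq l<D$. Repeating the argument, we get zeros $w_0+k$ for an increasing sequence of integers $k$ with bounded gaps. By Lemma \ref{lem:blaschke}, $\Phi_\kappa\equiv0$, a contradiction.
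\end{proof}
\end{lem}

\begin{lem}\label{lem:continuation}
For every integer $k_0>x_0+1$, the series $f(z)=\sum_{k\geq k_0}s_k^{-1}z^{-k-1}$ converges for $|z|>\rho$ and extends holomorphically to $\C\setminus[-\tau\rho,\rho]$.
\begin{proof}
Fix $B>\|\nu\|$. By Lemma \ref{lem:zerofree}, $H_\kappa=\log(B/|\Phi_\kappa|)$ is positive and harmonic in $\re w>x_0$. By \eqref{eq:lower}, $H_\kappa(k)=o(k)$ for $k\in P$ of parity $\kappa$.

Let $w$ be a point of large modulus in one of the sectors of Lemma \ref{lem:lindelof}. Choose $k\in P$ of parity $\kappa$ with $|w|\leq k\leq2|w|$. The points $(w-x_0)/k$ and $(k-x_0)/k$ lie in a compact subset of the open right half-plane that depends only on the sector. By Harnack's inequality, $H_\kappa(w)=O(H_\kappa(k))=o(|w|)$. Hence Lemma \ref{lem:lindelof} applies to $\psi=1/(\Phi_0\Phi_1)$, and $g(z)=\sum_{k\geq k_0}\psi(k)z^k$ extends to $\C\setminus[1,\infty)$.

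For $k\geq k_0$ of parity $\kappa$,
\begin{equation*}
\frac1{s_k}=\rho^k\psi(k)\Phi_{1-\kappa}(k)=\psi(k)\int_K(\rho x)^k\sgn x\dd\nu(x).
\end{equation*}
Therefore, for $|z|>\rho$,
\begin{equation*}
f(z)=\frac1z\int_Kg(\rho x/z)\sgn x\dd\nu(x).
\end{equation*}
If $x\in K$ and $z\notin[-\tau\rho,\rho]$, then $\rho x/z\notin[1,\infty)$. So this formula gives the extension.
\end{proof}
\end{lem}

We can now prove the central result of the paper.

\begin{thm}\label{thm:rigid}
Assume \textup{(H)}. Then $s_k\neq0$ for all $k\geq1$, and $1/s_k$ is an integer for all large $k$. Moreover,
\begin{equation}\label{eq:exppoly}
\frac1{s_k}=\sum_\theta p_\theta(k)\theta^k\quad\text{for all }k\geq1,
\end{equation}
where the minimal polynomial of the right side belongs to $\Z[x]$ and has all its roots $\theta$ in $[-\tau\rho,\rho]\setminus\{0\}$.
\begin{proof}
Fix $k_0>x_0+1$. Put $u_k=1/s_k$ for $k\geq k_0$ and $u_k=0$ otherwise. By Lemma \ref{lem:continuation}, Proposition \ref{prop:missing} applies with $I=[-\tau\rho,\rho]$. Let $W$ and $U_k$ be as in that proposition.

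If $\{U_k\}$ satisfies the recurrence $B(x)$, it also satisfies the even recurrence $\pm B(x)B(-x)=\sum b_ix^{2i}$. Hence
\begin{equation*}
\sum_ib_iW(k+2i)u_{k+2i}=0
\end{equation*}
on a set of density one. By Lemmas \ref{lem:interpolate} and \ref{lem:zerofree}, this holds for every $k\geq k_0$. So $\{W(k)u_k-U_k\}_{k\geq k_0}$ satisfies a recurrence. It vanishes on arbitrarily long runs, and therefore for all large $k$. By Proposition \ref{prop:missing} ii), $u_k$ is an integer for all large $k$.

Increase $k_0$ so that all $u_k$ are integers. By Theorem \ref{thm:polya}, $f$ is rational, with a monic denominator in $\Z[z]$ whose roots lie in $I$. Partial fractions give \eqref{eq:exppoly} for large $k$, with a minimal polynomial of the stated form.

Finally, put
\begin{equation}\label{eq:N}
N_\kappa(w)=\sum_\theta(\sgn\theta)^\kappa p_\theta(w)\,|\theta/\rho|^w .
\end{equation}
The function $N_\kappa\Phi_\kappa-1$ has polynomial growth in $\re w>0$ and vanishes at all large integers of parity $\kappa$. By Lemma \ref{lem:blaschke},
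\begin{equation}\label{eq:inverse}
N_\kappa(w)\Phi_\kappa(w)=1\quad\text{for }\re w>0 .
\end{equation}
This gives $s_k\neq0$ and \eqref{eq:exppoly} for every $k\geq1$.
\end{proof}
\end{thm}

\begin{cor}\label{cor:completion}
Let $P$ be a pattern of density one, and let $\{n_k\}_{k\in P}$ be increasing positive integers with $\liminf n_k^{1/k}<2$. If $\{s_k\}$ is a positive completion of the partial sequence $\{1/n_k\}_{k\in P}$, then all but finitely many $s_k$ are unit fractions, and $\{1/s_k\}_{k\geq1}$ satisfies a recurrence in $\Z[x]$. If the completion is a Stieltjes moment sequence, then $2$ may be replaced by $4$.
\begin{proof}
Infinitely many even moments lie in $(0,1]$. So the measure has compact support, and $s_{2k}^{1/2k}\to1/\rho$, where $1/\rho\in(0,1]$ is the maximum of $|x|$ on the support. Each large $k\in P$ lies between two even elements of $P$ whose ratio tends to $1$. By monotonicity, $n_k^{1/k}\to\rho$ along $P$. Apply Theorem \ref{thm:rigid} with $\tau=1$, or with $\tau=0$ in the Stieltjes case. Each $\Phi_\kappa$ is positive somewhere on $(0,\infty)$ and has no zero there by \eqref{eq:inverse}, so the integers $1/s_k$ are positive.
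\end{proof}
\end{cor}

\begin{remark}
No density less than one is sufficient. For a prime $\ell$, the sequence
\begin{equation*}
s_k=\frac{\ell}{(k+1)(k+2)\cdots(k+\ell-1)}
\end{equation*}
is a product of positive sequences, hence positive. It is decreasing, $s_k^{1/k}\to1$, and $s_k$ is a unit fraction exactly when $\ell\nmid k$.
\end{remark}

\section{Positive subsequences of small rate}

By Theorem \ref{thm:rigid}, the denominators of a member of $\cS(\rho,\tau)$ satisfy a recurrence when $(1+\tau)\rho<4$. We now determine which recurrences occur.

\begin{thm}\label{thm:recurrences}
Let $\rho>1$ and $(1+\tau)\rho<4$. A monic polynomial $\chi$ is the minimal polynomial of $\{n_k\}_{k\geq1}$ for some $\{1/n_k\}\in\cS(\rho,\tau)$ if and only if
\begin{enumerate}
\item[i)] $\chi\in\Z[x]$, and all its roots lie in $[-\tau\rho,\rho]\setminus\{0\}$;
\item[ii)] $\rho$ is a root of $\chi$, and no root has larger multiplicity.
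\end{enumerate}
\begin{proof}
Let $\{1/n_k\}\in\cS(\rho,\tau)$. Theorem \ref{thm:rigid} gives i). Set $p_\theta=0$ when $\theta$ is not a root, and write \eqref{eq:N} as
\begin{equation*}
N_\kappa(w)=\sum_{0<\lambda\leq\rho}p_{\kappa,\lambda}(w)(\lambda/\rho)^w,\qquad p_{\kappa,\lambda}=p_\lambda+(-1)^\kappa p_{-\lambda}.
\end{equation*}
Along the integers of parity $\kappa$, $N_\kappa(k)=n_k\rho^{-k}$ is positive and does not decay exponentially. So $p_{0,\rho}$ and $p_{1,\rho}$ are nonzero and have positive leading coefficients. Hence their average $p_\rho$ is nonzero, and $\deg p_{\kappa,\rho}\leq\deg p_\rho$.

Fix $\kappa$, let $d=\max_\lambda\deg p_{\kappa,\lambda}$, and let $a_\lambda$ be the coefficient of $w^d$ in $p_{\kappa,\lambda}$. For large $x_1$, one term dominates the sum $\sum a_\lambda(\lambda/\rho)^w$ on the line $\re w=x_1$, so the sum is bounded away from zero there. By \eqref{eq:inverse}, $w^d\Phi_\kappa(w)=w^d/N_\kappa(w)$ is bounded on that line. It has polynomial growth, so by the Phragm\'en--Lindel\"of principle it is bounded on $\re w\geq x_1$. Letting $w\to+\infty$ along the real axis gives $d\leq\deg p_{\kappa,\rho}\leq\deg p_\rho$. Since $p_{\pm\lambda}=(p_{0,\lambda}\pm p_{1,\lambda})/2$, this proves ii).

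Conversely, let $\chi$ satisfy i) and ii). Let $\Theta$ be its set of roots, $m_\theta$ the multiplicity of $\theta$, and $\eta=(\rho-1)/(\rho+1)$. By interpolation, the conditions
\begin{equation*}
\gamma(\theta)<0\quad(\theta\in\Theta\setminus\{\rho\}),\qquad\sum_{\theta\neq\rho}|\gamma(\theta)|<\eta\,\gamma(\rho)
\end{equation*}
define a nonempty open cone of real polynomials $\gamma$ of degree less than $|\Theta|$. Choose $\gamma\in\Z[x]$ in this cone and put
\begin{equation*}
n_k=\sum_{\theta\in\Theta}\gamma(\theta)(k+1)^{m_\theta-1}\theta^k .
\end{equation*}
This sequence has minimal polynomial $\chi$. Its terms are integers, because conjugate roots have equal multiplicities. We have $n_k=\gamma(\rho)(k+1)^{m_\rho-1}\rho^k(1-v_k)$, where
\begin{equation*}
v_k=\sum_{\theta\neq\rho}\frac{|\gamma(\theta)|}{\gamma(\rho)}\cdot\frac{(\theta/\rho)^k}{(k+1)^{m_\rho-m_\theta}},\qquad|v_k|<\eta .
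\end{equation*}
Hence $n_k>0$, $n_k^{1/k}\to\rho$, and $n_{k+1}/n_k>\rho(1-\eta)/(1+\eta)=1$. By i) and ii), $\{v_k\}$ is the moment sequence of a positive measure on $K$ of mass less than $1$. Therefore
\begin{equation*}
\frac{\rho^k}{n_k}=\frac1{\gamma(\rho)(k+1)^{m_\rho-1}}\sum_{j\geq0}v_k^{\,j}
\end{equation*}
is the moment sequence of a finite positive measure on $K$. Thus $\{1/n_k\}\in\cS(\rho,\tau)$.
\end{proof}
\end{thm}

\begin{cor}\label{cor:small}
Let $\rho\geq1$ and $(1+\tau)\rho<4$. Then $\cS(\rho,\tau)$ is at most countable. It is nonempty if and only if $\rho$ is an algebraic integer whose conjugates all lie in $[-\tau\rho,\rho]$.
\begin{proof}
By Theorem \ref{thm:rigid}, each member is determined by finitely many integers. For $\rho>1$ the criterion follows from Theorem \ref{thm:recurrences}, where for existence we take $\chi$ to be the minimal polynomial of $\rho$. For $\rho=1$ the Hilbert sequence itself is a member.
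\end{proof}
\end{cor}

For $\rho=1$, Theorem \ref{thm:rigid} says that $n_k=p_1(k)+(-1)^kp_{-1}(k)$ for $k\geq1$. We do not decide in general which polynomials give positive sequences; see \cite{RZ} for that problem. The linear case, however, is explicit. It shows that no order of growth occurs between linear growth and that of the example $(k+1)^2$.

\begin{cor}
A Hilbert subsequence with $\liminf n_k/k^2=0$ is positive if and only if there are integers $a,b,d$ with $n_0\leq a$ and $a+d/2\leq b<a+d$ such that
\begin{equation*}
n_{2j}=dj+a\quad(j\geq1),\qquad n_{2j+1}=dj+b\quad(j\geq0).
\end{equation*}
\begin{proof}
If the sequence is positive, its rate is $1$. So $n_{2j}$ for $j\geq1$ and $n_{2j+1}$ for $j\geq0$ are polynomials in $j$. By monotonicity they have the same leading term, and by the growth condition they are linear. Thus they have the displayed form, and $b<a+d$. Put $a'=b-d/2$. By \eqref{eq:inverse},
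\begin{equation*}
\Phi_0(w)=\frac1{dw/2+a},\qquad\Phi_1(w)=\frac1{dw/2+a'} .
\end{equation*}
For real $w>0$ we have $|\Phi_1(w)|\leq\Phi_0(w)\leq1/n_0$. Large $w$ gives $a'\geq a$, and $w\to0$ gives $a\geq n_0$.

Conversely, under the stated conditions $\{1/n_k\}$ is the moment sequence of the positive measure
\begin{equation*}
\Big(\frac1{n_0}-\frac1a\Big)\delta_0+\frac1d\Big(|x|^{2a/d-1}+|x|^{2a'/d-1}\sgn x\Big)\dd x\quad\text{on }[-1,1].\qedhere
\end{equation*}
\end{proof}
\end{cor}

\section{Positive subsequences of large rate}

In this section we show that the arithmetic restrictions disappear as soon as $(1+\tau)\rho$ reaches $4$.

\begin{thm}\label{thm:large}
If $(1+\tau)\rho\geq4$, then $\cS(\rho,\tau)$ has the cardinality of the continuum.
\begin{proof}
Put $c=(1+\tau)/4$, so that $\rho c\geq1$ and $\rho\geq2$. Let $\omega$ be the probability measure on $K$ with density proportional to $\sqrt{(1-x)(x+\tau)}$. Its orthonormal polynomials $\pi_k$ are rescaled Chebyshev polynomials of the second kind. They have leading coefficient $c^{-k}$, so $\int x^k\pi_k\dd\omega=c^k$, and they satisfy $|\pi_k|\leq k+1$ on $K$.

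The numbers $m_k=\int_0^1x^k\dd\omega$ decrease, and they lie between two positive multiples of $(k+1)^{-3/2}$. Hence we can fix $\lambda>0$ with
\begin{equation*}
338\,\lambda\sum_{k\geq0}(k+1)m_k^2\leq1 .
\end{equation*}
For $0\leq x\leq\tau$, the density of $\omega$ at $-x$ is at most its density at $x$. So $\int_{-\tau}^0|x|^k\dd\omega\leq m_k$.

Let $g=10$ on $[0,1]$ and $g=1$ on $[-\tau,0)$. Consider measures of the form
\begin{equation}\label{eq:perturb}
\mathrm{d}\nu=\lambda\Big(g+\sum_{j\geq0}\varepsilon_j\pi_j\Big)\dd\omega,\qquad|\varepsilon_j|\leq338\,\lambda m_j^2 .
\end{equation}
The series converges uniformly and has modulus at most $1$ on $K$. So every such $\nu$ is positive, and
\begin{equation}\label{eq:bounds}
7\lambda m_k\leq\int x^k\dd\nu\leq13\lambda m_k\quad\text{for all }k\in\N_0 .
\end{equation}
By orthogonality, the $k$th moment depends only on $\varepsilon_0,\ldots,\varepsilon_k$.

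Suppose that $\varepsilon_0,\ldots,\varepsilon_{k-1}$ have been chosen. Let $t$ be the $k$th moment obtained with $\varepsilon_k=0$, and put $y=\rho^k/t$. Let $n_k$ be either of the two integers in $[y,y+2)$. Then
\begin{equation*}
0\leq t-\frac{\rho^k}{n_k}\leq\frac{2\rho^k}{y^2}=\frac{2t^2}{\rho^k}.
\end{equation*}
Put $\varepsilon_k=(\rho^k/n_k-t)/(\lambda c^k)$, which makes the $k$th moment equal to $\rho^k/n_k$. By \eqref{eq:bounds},
\begin{equation*}
|\varepsilon_k|\leq\frac{2(13\lambda m_k)^2}{\lambda(\rho c)^k}\leq338\,\lambda m_k^2,
\end{equation*}
so this choice is allowed in \eqref{eq:perturb}.

By induction we obtain a positive measure on $K$ with moments $\rho^k/n_k$. By \eqref{eq:bounds}, $n_k^{1/k}\to\rho$ and $n_{k+1}/n_k\geq7\rho/13>1$. Thus $\{1/n_k\}\in\cS(\rho,\tau)$. There are two choices at every step, so we obtain continuum many sequences.
\end{proof}
\end{thm}

Only countably many integer sequences satisfy a recurrence in $\Z[x]$. Hence the strict inequalities in (H) and in Corollary \ref{cor:completion} cannot be relaxed. We now answer the question of the introduction.

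\begin{thm}\label{thm:rates}
The set of rates of positive Hilbert subsequences is
\begin{equation*}
\Big\{2\cos\frac\pi m:m=3,4,5,\ldots\Big\}\cup[2,\infty).
\end{equation*}
The set of rates of Hilbert subsequences that are Stieltjes moment sequences is
\begin{equation*}
\Big\{4\cos^2\frac\pi m:m=3,4,5,\ldots\Big\}\cup[4,\infty).
\end{equation*}
In both cases each rate in the discrete part is attained by only countably many sequences, and each rate in the half-line by continuum many.
\begin{proof}
By Theorem \ref{thm:large} and Corollary \ref{cor:small}, it remains to identify the algebraic integers in that corollary for $\tau=1$ and $\tau=0$.

Case 1: Let $1\leq\rho<2$, with all conjugates in $[-\rho,\rho]$. Since $\rho$ is its largest conjugate, Theorem \ref{thm:kronecker} gives $\rho=2\cos(2\pi/n)$ with $n\geq6$. If $n$ were odd, then $j=(n-1)/2$ would give the conjugate $-2\cos(\pi/n)<-\rho$. So $n=2m$ with $m\geq3$. Conversely, the conjugates of $\rho=2\cos(\pi/m)$ are among the numbers $2\cos(\pi j/m)$ with $1\leq j\leq m-1$, and these lie in $[-\rho,\rho]$.

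Case 2: Let $1\leq\rho<4$, with all conjugates in $[0,\rho]$. Theorem \ref{thm:kronecker} applied to $\rho-2$ gives $\rho=2+2\cos(2\pi/m)=4\cos^2(\pi/m)$ with $m\geq3$. Conversely, the conjugates of this number are $4\cos^2(\pi j/m)$ with $\gcd(j,m)=1$, and these lie in $[0,\rho]$.
\end{proof}
\end{thm}

\begin{remark}
The second set in Theorem \ref{thm:rates} is also the set of finite indices of subfactors found by Jones \cite{Jones}. Kronecker's theorem accounts for the coincidence of the discrete parts, and we claim no further connection.
\end{remark}

\end{document}
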